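# The exact iteration exponent of full-Newton step methods for a class of sparse contractive horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how far the $\mathcal O(\sqrt n\log\frac n\epsilon)$ bound of the full-Newton step algorithm extends beyond monotone horizontal linear complementarity problems. We assume that the associated fixed point map is a contraction with factor $\gamma$ in some norm, and we allow any diagonal scaling that does not depend on the right-hand side. If $1/2<\gamma<1$ and the iteration matrix has at most four nonzero entries per column, the worst-case exponent of $n$ is exactly $\log_2(2\gamma)$. For every larger exponent $\beta$, the suitably scaled algorithm, started on the central-path, stops after $\mathcal O(n^\beta\log\frac n\epsilon)$ iterations. For every smaller $\beta$, there are problems on which $\Omega(n^\beta)$ steps are needed by any feasible method that moves along line segments and keeps each complementarity product within a constant multiple of its initial target. On this class, the square root bound therefore holds for $\gamma<1/\sqrt2$ and fails for $\gamma>1/\sqrt2$. Without sparsity, we show that the exponent is $1-\Theta(1-\gamma)$ as $\gamma\to1$.

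**Keywords** Horizontal linear complementarity problems · Absolute value equations · Full-Newton step · Fixed point method · Lower bounds

## 1 Introduction

Let $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for vectors $x,y$ with

$$x\ge0,\quad y\ge0,\quad Ny-Mx=q,\quad x^Ty=0. \tag{1}$$

Achache and Tabchouche [1] solved the monotone HLCP in $\mathcal O(\sqrt n\log\frac n\epsilon)$ full-Newton steps, using the barrier update $\theta=(6/(23n))^{1/2}$. They applied their algorithm to absolute value equations and compared it with a fixed point method. For nonsingular $N+M$, that method substitutes $x=|z|+z$, $y=|z|-z$ and iterates the map

$$F(z)=C|z|+b,\qquad C=(N+M)^{-1}(N-M),\quad b=-(N+M)^{-1}q. \tag{2}$$

In their test, the interior-point method (IPM) needed fewer iterations.

The two methods rest on different hypotheses. Monotonicity means $\|C\|_2\le1$. The fixed point method, which goes back to van Bokhoven [15] (see also [6]), converges whenever $F$ is a contraction in some norm. This raises the question whether the bound of [1] still holds under the second hypothesis.

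Several authors have studied IPMs without monotonicity. Kojima et al. [9] introduced the $P_*(\kappa)$ matrices. Very recently, Ma et al. [12] reduced the gap by a constant factor in $\mathcal O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations, by analyzing Newton's method in an adapted norm. E.-Nagy and Végh [4] replaced $\kappa$ by its best value over diagonal scalings. For contractions with a fixed factor, a direct estimate of $\kappa$ turns these results into a bound of order $n^{3/2}$ (Remark 1). Hansen and Ibsen-Jensen [7] showed that $\kappa$ can have order $n/(1-\gamma)^2$ for stochastic games with discount $\gamma$. This limits the analysis, but it is not a lower bound on the number of steps.

Lower bounds on steps are known for linear optimization. Todd and Ye [14] obtained $\Omega(n^{1/3})$ for long-step methods. Allamigeon et al. [2] counted the segments of polygonal curves near the central-path, a model that we also adopt. Their problems are monotone, so a constant reduction of the gap never requires more than $\mathcal O(\sqrt n)$ steps on them. In the opposite direction, Vladu [16] reached the exponent $1/3$ for symmetric M-matrices.

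Our aim is to find how the exponent of $n$ depends on the contraction factor $\gamma$. Contractivity is invariant under diagonal scaling and the central-path is not. We therefore let the algorithm use the best scaling for the given matrices.

When $C$ has at most four nonzero entries per column and $1/2<\gamma<1$, we prove that the exponent is $\log_2(2\gamma)$. The upper bound (Theorem 1) is attained by the algorithm of [1] with another fixed value of $\theta$. The lower bound (Theorem 2) holds for arbitrary search directions and step lengths, provided that the steps are feasible line segments on which the scaled products $x_iy_i$ stay bounded. For dense matrices and $\gamma>1/\sqrt2$, we locate the exponent between

$$1+\frac{\log\gamma}{2\log\sqrt2}\qquad\text{and}\qquad1+\frac{\log\gamma}{2\log K_G},$$

where $K_G<1.783$ is Grothendieck's constant [10]. We do not close this last gap.

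Section 2 describes the problem class and the algorithm. Section 3 proves the upper bounds, and Section 4 constructs the worst-case problems. Section 5 lists open questions.

We use the following notation. Products, quotients, powers, absolute values and inequalities of vectors are taken coordinate-wise. The vector of ones is $e$, and the unit vectors are $e_i$. For a matrix $A$, we write $\rho(A)$ for its spectral radius, and $|A|$ and $A\circ A$ for its entrywise absolute value and square. A sign matrix is a diagonal matrix with diagonal entries $\pm1$. A norm is *absolute* if $\|\,|u|\,\|=\|u\|$ for all $u$. For such a norm, $|u|\le|v|$ implies $\|u\|\le\|v\|$ [3].

## 2 A full-Newton step algorithm for contractive HLCP

In this section, we express the central-path and the search directions in the variables of the fixed point method, and then state the algorithm.

### 2.1 Central-path for contractive HLCP

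Throughout, we make the following assumption.

- (Contractivity.) The matrix $N+M$ is nonsingular, and the map (2) has Lipschitz constant at most $\gamma\in(0,1)$ in some norm on $\mathbb R^n$.

This property does not depend on $b$, and we say that $C$ is *$\gamma$-contractive*. Every pair $(C,b)$ arises from an HLCP: take $N=(I+C)/2$, $M=(I-C)/2$ and $q=-b$.

Let $\mathcal P_0=\{I\}$. For $k\ge1$, let $\mathcal P_k$ be the set of products $CD_k\cdots CD_1$ with sign matrices $D_j$. The next lemma is the norm construction of Rota and Strang [13]; see Friedland [5] for its link with absolute norms.

**Lemma 1** *Let $\lambda>0$, and suppose that*

$$\|u\|_{(\lambda)}:=\sup_{k\ge0}\ \max_{P\in\mathcal P_k}\lambda^{-k}\|Pu\|_\infty$$

*is finite for all $u$. Then it is an absolute norm, $\|u\|_\infty\le\|u\|_{(\lambda)}$, and $\|C\|_{(\lambda)}\le\lambda$. Moreover, $C$ is $\gamma$-contractive if and only if $\|C\|\le\gamma$ in some absolute norm.*

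*Proof* The term $k=0$ is $\|u\|_\infty$. For $k\ge1$, a change of signs in $u$ is absorbed by $D_1$. Also, $P\in\mathcal P_k$ implies $PC\in\mathcal P_{k+1}$. This gives the first statement.

On the orthant with sign matrix $D$, the map $F$ is affine with matrix $CD$. Hence contractivity gives $\|CD\|\le\gamma$ for every $D$, and $\|\cdot\|_{(\gamma)}$ is finite. The converse follows from $\big||z|-|z'|\big|\le|z-z'|$. □

Write $x=r+z$ and $y=r-z$. Then $(x,y)$ is feasible if and only if

$$z=Cr+b,\qquad r\ge|z|, \tag{3}$$

and we have $xy=r^2-z^2$. The $\mu$-center is the feasible point with $xy=\mu e$, that is, with $z=C\sqrt{z^2+\mu e}+b$. The right-hand side is a contraction in the absolute norm of Lemma 1. So the $\mu$-center exists and is unique for every $\mu>0$.

### 2.2 Search directions and scaling

At a strictly feasible point, the Newton system is

$$N\Delta y-M\Delta x=0,\qquad x\Delta y+y\Delta x=\mu e-xy.$$

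With $D=\operatorname{Diag}(z/r)$, it becomes

$$\Delta z=C\Delta r,\qquad \Delta r=D\Delta z+\frac{\mu e-xy}{2r}. \tag{4}$$

Since $\|DC\|\le\gamma$ in an absolute norm, this system is nonsingular. In particular, the central-path is differentiable.

The full step $x_+=x+\Delta x$, $y_+=y+\Delta y$ satisfies

$$x_+y_+=\mu e+(\Delta r)^2-(\Delta z)^2. \tag{5}$$

For $0\le t\le1$, the products along the step form the convex combination

$$(x+t\Delta x)(y+t\Delta y)=(1-t)\,xy+t(1-t)\,\mu e+t^2x_+y_+. \tag{6}$$

A *scaling* is a vector $w>0$. With $W=\operatorname{Diag}(w)$, the scaled problem has data $(MW,NW,q)$, variables $(x/w,\,y/w)$ and iteration matrix $W^{-1}CW$. In the original variables, its central-path is $xy=\mu w^2$. Scaling $x$ and $y$ by two different vectors gives the same iterates as scaling both by their geometric mean.

### 2.3 Algorithm

The algorithm is that of [1], with $\theta$ left free.

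> **Algorithm 2.3**
>
> **Input:** $\epsilon>0$; $0<\theta<1$; $\mu_0>0$; a strictly feasible point $(x^0,y^0)$.
>
> Set $(x,y):=(x^0,y^0)$ and $\mu:=\mu_0$.
>
> **While** $n\mu\ge\epsilon$: solve (4), set $(x,y):=(x_+,y_+)$, and set $\mu:=(1-\theta)\mu$.

## 3 Complexity analysis of the algorithm

We first analyze the algorithm in an absolute norm such that

$$\|u\|_\infty\le\|u\|\ \text{ for all }u,\qquad\|C\|\le\lambda<1,\qquad\|e\|\le\Lambda. \tag{7}$$

We then construct scalings for which $\Lambda$ is small. The proximity measure and the parameters are

$$\psi(xy;\mu)=\Big\|\frac{xy}\mu-e\Big\|,\qquad\tau=\frac{(1-\lambda)^2}2,\qquad\theta=\frac\tau{4\Lambda}. \tag{8}$$

### 3.1 Feasibility and local quadratic convergence

**Lemma 2** *Assume (7). If $(x,y)$ is strictly feasible and $\psi:=\psi(xy;\mu)\le\tau$, then $(x_+,y_+)$ is strictly feasible and*

$$\psi(x_+y_+;\mu)\le\frac{\psi^2}{(1-\lambda)^2}\le\frac\tau2.$$

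*Proof* Since $\tau\le1/2$, we have $r^2\ge xy\ge\mu e/2$. The last term of (4) therefore has norm at most $\psi\sqrt{\mu/2}$, and

$$\|\Delta z\|\le\|\Delta r\|\le\frac{\psi\sqrt{\mu/2}}{1-\lambda}.$$

Because $\|u^2\|\le\|u\|_\infty\|u\|\le\|u\|^2$, the estimate follows from (5). In particular, $x_+y_+>0$. By (6), no coordinate vanishes along the step, so $x_+,y_+>0$. □

### 3.2 Updating the barrier parameter

**Lemma 3** *Under the hypotheses of Lemma 2, we have $\psi(x_+y_+;(1-\theta)\mu)\le\tau$.*

*Proof* As $\Lambda\ge1$, we have $\theta\le1/8$. Hence

$$\psi(x_+y_+;(1-\theta)\mu)\le\frac{\tau/2+\theta\Lambda}{1-\theta}\le\frac{3\tau/4}{7/8}\le\tau.\qquad\square$$

**Lemma 4** *Suppose that $w>0$, $0<\lambda<1$ and*

$$|P|\,w\le\Lambda\lambda^kw\qquad\text{for all }k\ge0,\ P\in\mathcal P_k. \tag{9}$$

*Apply Algorithm 2.3 to the problem scaled by $w$, with $\theta$ from (8) and $\epsilon<n\mu_0$. If $\|x^0y^0/\mu_0-e\|_\infty\le4\theta$, then all iterates are strictly feasible and satisfy $\mu e/2\le xy\le3\mu e/2$. The algorithm stops within $\lceil\theta^{-1}\log(n\mu_0/\epsilon)\rceil$ iterations, with $x^Ty\le3\epsilon/2$.*

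*Proof* In the scaled problem, (9) reads $\|P\|_\infty\le\Lambda\lambda^k$. By Lemma 1, the norm $\|\cdot\|_{(\lambda)}$ of that problem satisfies (7). Initially $\psi\le4\theta\Lambda=\tau$, and Lemmas 2 and 3 preserve this inequality. The iteration count follows from $(1-\theta)^k<\exp(-k\theta)$ for $k\ge1$. □

### 3.3 Iteration bound

It remains to find scalings that satisfy (9). We begin with sparse matrices.

**Lemma 5** *Let $C$ be $\gamma$-contractive, with at most $s$ nonzero entries in each column, or at most $s$ in each row. Then for all $\Gamma>\sqrt s\,\gamma$ and $0\le\beta\le1$, there is a scaling that satisfies (9) with $\Lambda=n^\beta$ and $\lambda=\Gamma^{1-\beta}\gamma^\beta$.*

*Proof* Take an absolute norm with $\|C\|\le\gamma$, and put $d_i=1/\|e_i\|$. For $P\in\mathcal P_k$ we have $|P_{ij}|\,\|e_i\|\le\|Pe_j\|\le\gamma^k\|e_j\|$. Thus

$$|P_{ij}|\,d_j\le\gamma^kd_i,\qquad|P|\,d\le n\gamma^kd. \tag{10}$$

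Choose all the signs in $P=CD_k\cdots CD_1$ independently and uniformly. By induction on $k$, the expectation of $P\circ P$ is $(C\circ C)^k$. Hence (10) gives $\rho(C\circ C)\le\gamma^2$.

Recall that if $A$ is entrywise nonnegative and $t>\rho(A)$, then $v=(tI-A)^{-1}e$ is positive and $Av\le tv$. So for every $\gamma'>\gamma$ there is $v>0$ with $(C\circ C)v\le\gamma'^2v$. If the rows are sparse, the Cauchy–Schwarz inequality yields $|C|\sqrt v\le\sqrt s\,\gamma'\sqrt v$. If the columns are sparse, the same argument applies to $C^T$. In both cases,

$$\rho(|C|)\le\sqrt s\,\gamma.$$

Consequently there is $a>0$ with $|C|a\le\Gamma a$, and then $|P|a\le\Gamma^ka$. Put $w=a^{1-\beta}d^\beta$. By Hölder's inequality and (10),

$$|P|\,w\le(|P|a)^{1-\beta}(|P|d)^\beta\le n^\beta(\Gamma^{1-\beta}\gamma^\beta)^kw.\qquad\square$$

If the absolute norm is known, this scaling costs one linear system.

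For dense matrices we use Krivine's form of Grothendieck's inequality [11, Theorem 1.f.14]. It states that for every absolute norm, every matrix $C$ and all vectors $u^1,\dots,u^p$,

$$\Big\|\Big(\sum_i(Cu^i)^2\Big)^{1/2}\Big\|\le K_G\,\|C\|\,\Big\|\Big(\sum_i(u^i)^2\Big)^{1/2}\Big\|. \tag{11}$$

The following proof is patterned on the change of density of Johnson and Jones [8]. The case $\beta=1/2$ is close to that classical argument; our interest is in $\beta>1/2$.

**Lemma 6** *Let $C$ be $\gamma$-contractive, let $1/2\le\beta\le1$, and let $\lambda>\lambda_0:=\gamma K_G^{2-2\beta}$. Then there is a scaling that satisfies (9) with $\Lambda=2n^\beta/(1-\lambda_0/\lambda)$.*

*Proof* Take an absolute norm with $\|C\|\le\gamma$. For $a\ge0$, define $\Phi_k(a)_i=\max_{P\in\mathcal P_k}(|P|a)_i$.

Let $k\ge1$. Since $D_1$ is arbitrary, for each $i$ there is $P^i\in\mathcal P_k$ with $(P^ia)_i=\Phi_k(a)_i$. Therefore

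$$\Phi_k(a)\le\Big(\sum_{i=1}^n(P^ia)^2\Big)^{1/2}\le\sum_{i=1}^n|P^ia|.$$

The last vector has norm at most $n\gamma^k\|a\|$. Multiplying each $u^i$ by its own sign matrix does not change $\sum_i(u^i)^2$. So $k$ applications of (11) bound the norm of the middle vector by $\sqrt n\,(K_G\gamma)^k\|a\|$. The geometric mean of these two bounds, with weights $2\beta-1$ and $2-2\beta$, gives

$$\|\Phi_k(a)\|\le n^\beta\lambda_0^k\|a\|.$$

This also holds for $k=0$.

The map $\Phi=\sum_{k\ge0}\lambda^{-k}\Phi_k$ thus satisfies $\|\Phi(a)\|\le\frac\Lambda2\|a\|$. It is positively homogeneous and countably subadditive on nonnegative vectors. Let $\Phi^j$ be its $j$-th iterate, and put $w=\sum_{j\ge0}\Lambda^{-j}\Phi^j(e)$. The series converges, $w\ge e$, and

$$\Phi(w)\le\sum_{j\ge0}\Lambda^{-j}\Phi^{j+1}(e)\le\Lambda w.$$

This implies (9). □

**Theorem 1** *Let $C$ be $\gamma$-contractive, and assume one of the following.*

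1. *$C$ has at most $s$ nonzero entries in each column (or in each row), $0\le\beta\le1$, and $\gamma s^{(1-\beta)/2}<1$.*
2. *$1/2\le\beta\le1$ and $\gamma K_G^{2-2\beta}<1$.*

*Then there are a scaling, independent of $b$, and a constant $c_0>0$, depending only on $\gamma$, $\beta$ and (in case 1) $s$, with the following property. Run Algorithm 2.3 on the scaled problem with $\theta=c_0n^{-\beta}$ and $\mu_0=1/2$, from a strictly feasible point with $\|x^0y^0/\mu_0-e\|_\infty\le4\theta$. Then all iterates are strictly feasible, and for $\epsilon<n/2$ the scaled gap is at most $3\epsilon/2$ after*

$$\mathcal O\Big(n^\beta\log\frac n\epsilon\Big)$$

*iterations.*

*Proof* In case 1, use Lemma 5 with $\Gamma$ so close to $\sqrt s\,\gamma$ that $\lambda<1$. In case 2, use Lemma 6 with $\lambda=(1+\lambda_0)/2$. Then apply Lemma 4. □

For $s=4$, the condition in case 1 is $\beta>\log_2(2\gamma)$.

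**Remark 1** For comparison, we estimate $\kappa$. The John ellipsoid of an absolute norm is axis-parallel, so after a scaling we have $\|u\|_2\le\|u\|\le\sqrt n\|u\|_2$. A direction with $\Delta z=C\Delta r$ satisfies $\|\max(|\Delta r|-|\Delta z|,0)\|\ge(1-\gamma)\|\Delta r\|$. Hence the positive entries of $\Delta x\Delta y=(\Delta r)^2-(\Delta z)^2$ sum to at least $(1-\gamma)^2\|\Delta r\|^2/n$. The negative entries sum to at least $-\|\Delta r\|^2$. So the scaled problem is $P_*(\kappa)$ with $1+4\kappa=n/(1-\gamma)^2$. This is the source of the bound $n^{3/2}$ quoted in Sect. 1.

## 4 Worst-case problems

In this section, we show that the exponent $\log_2(2\gamma)$ cannot be lowered. We work in the unscaled variables.

**Definition 1** Let $w>0$, $H\ge1$ and $0<\eta<1$. A *$(w,H,\eta)$-path* is a polygonal curve of feasible points such that

- $\sqrt{xy}\ge w$ at its first point;
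- $\sqrt{xy}\le Hw$ at all its points;
- $\sqrt{xy}\le\eta w$ at its last point.

Consider, for example, full-Newton steps with any decreasing sequence of barrier parameters. Suppose that the iterates stay in the neighborhood $\frac12\|v^{-1}-v\|_2\le1$, where $v=\sqrt{xy/\mu}$; this contains the neighborhood used in [1]. Then $\mu e/6\le xy\le6\mu e$ at every iterate. By (6), the steps form a $(\sqrt{\mu_0/6}\,e,6,\eta)$-path as soon as $\mu\le\eta^2\mu_0/36$. Running the method on a scaled problem only changes the vector $w$. In the same way, the definition covers predictor-corrector and long-step methods whose segments lie in a fixed two-sided neighborhood of the central-path.

### 4.1 The matrix

**Problem 1** Fix $1/2<\gamma<1$, an integer $m\ge2$, and a positive multiple $k$ of $m$. We build a rooted tree of depth $k$, with the root at depth $0$. The vertices at depths $m,2m,\dots,k$ are called *taps*.

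- A vertex $\sigma$ that is not a tap has two children, $\sigma+$ and $\sigma-$.
- A tap of depth less than $k$ has the single child $\sigma-$.
- The taps of depth $k$ are the leaves.

Take two copies of this tree, and give each vertex two coordinates, $(\sigma,0)$ and $(\sigma,1)$. The dimension is at most $2^{k+3}$. For a vector $g$, put

$$g_\sigma^\pm=\frac\gamma2\,(g_{\sigma,0}\pm g_{\sigma,1}).$$

The matrix $C$ is defined by two rules.

- At a child $\sigma\pm$, both coordinates of $Cg$ equal $g_\sigma^\pm$.
- At the root of either tree, both coordinates of $Cg$ equal the sum of $g_\sigma^+$ over the taps $\sigma$ of the other tree.

**Lemma 7** *The matrix $C$ has at most four nonzero entries per column, all equal to $\pm\gamma/2$. It satisfies $\|C\|\le\gamma$ in the absolute norm*

$$\|g\|=\sum_\sigma\max(|g_{\sigma,0}|,|g_{\sigma,1}|). \tag{12}$$

*Proof* Each of $g_\sigma^+$ and $g_\sigma^-$ is sent to at most one vertex, and $|g_\sigma^+|+|g_\sigma^-|=\gamma\max(|g_{\sigma,0}|,|g_{\sigma,1}|)$. □

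The idea of the lower bound is as follows. As the products decrease, the heavier tree sends a large varying signal to the root of the lighter one. The right-hand side makes the lighter tree act as a search tree, which passes successive parts of the signal to different vertices. Each of these vertices forces a corner in the path, and the corners occur at different times.

### 4.2 The right-hand side

Fix $w>0$ and $H\ge1$. Put $w_\sigma=w_{\sigma,0}+w_{\sigma,1}$, and let $S_\sigma$ be the sum of these weights over $\sigma$ and its descendants. We call the tree of larger total weight the *source*, and denote that weight by $S$. The other tree is the *receiver*, and $o$ is its root. Ties are broken arbitrarily. Set

$$\bar\gamma=\gamma\Big(1-\frac1m\Big),\qquad c=\frac{\gamma^{m+1}}{4(m+1)},\qquad\eta=\frac{c(1-\gamma)}2.$$

We define *active* vertices of the receiver, together with numbers $\xi_j$. The root $o$ is active, and $\xi_0=c$. For $j=0,\dots,k-1$, exactly one of the following rules applies.

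- **(a)** If $j$ is a tap depth, each active vertex of depth $j$ activates its child, and $\xi_{j+1}=\bar\gamma\xi_j$.
- **(b)** If $j$ is not a tap depth and $\xi_j<2mH$, each active vertex of depth $j$ activates one child $\sigma'$ with least $S_{\sigma'}$, and $\xi_{j+1}=2\bar\gamma\xi_j$.
- **(c)** Otherwise, each active vertex of depth $j$ activates both children, and $\xi_{j+1}=\bar\gamma\xi_j$. We say that these vertices *split*.

For an active vertex $\sigma$ of depth $j$, put $\ell_\sigma=\xi_jS_\sigma$ and $E_\sigma=\ell_\sigma/(2m)$. In all three cases, the numbers $\ell_{\sigma'}$ of the active children sum to at most $\bar\gamma\ell_\sigma$. That is,

$$\sum_{\sigma'\text{ active child of }\sigma}\frac{\ell_{\sigma'}}\gamma\le\ell_\sigma-2E_\sigma. \tag{13}$$

Let

$$B=\frac{2HS}{1-\gamma},\qquad R=B+\frac{H^2S^2}{\min_\sigma E_\sigma},$$

where the minimum is over the active vertices.

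We now define a vector $z^*$ and positive numbers $\alpha_\sigma$, starting from $\alpha_o=cS$. At every active vertex $\sigma$ that is not a leaf, set $z^*_{\sigma,0}=R$. If its only active child is $\sigma\pm$, set

$$z^*_{\sigma,1}=\pm R,\qquad\alpha_{\sigma\pm}=\gamma(\alpha_\sigma+E_\sigma/2).$$

If it splits, set

$$p_\sigma=\alpha_\sigma+E_\sigma+\frac{\ell_{\sigma-}}\gamma,\qquad z^*_{\sigma,1}=-p_\sigma,\qquad\alpha_{\sigma-}=\gamma(\alpha_\sigma+E_\sigma/2),\qquad\alpha_{\sigma+}=\gamma E_\sigma/2.$$

All other coordinates of $z^*$ are zero, including those of the source. Finally, we take

$$b=z^*-C|z^*|,$$

so that $z^*$ is the fixed point of (2).

### 4.3 Lower bound on the number of steps

Consider a $(w,H,\eta)$-path with $L$ segments. We parametrize it **backwards** by $t\in[0,L]$, so that $t=0$ is its last point and the curve is affine between consecutive integers. At each point, put

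$$h=z-z^*,\qquad g=r-|z^*|,\qquad\omega=r-|z|=\min(x,y).$$

By (3),

$$h=Cg,\qquad g=|z^*+h|-|z^*|+\omega,\qquad0\le\omega\le\sqrt{xy}. \tag{14}$$

The two coordinates of $h$ at a vertex $\sigma$ are equal, and we call their common value $u_\sigma$. Since $|g|\le|h|+\omega$, Lemma 7 gives

$$|u_\sigma|\le\|h\|\le\frac{\|\sqrt{xy}\|_1}{1-\gamma}\le B. \tag{15}$$

We say that an active vertex $\sigma$ is *swept* on $[t_1,t_2]$, where $t_1<t_2$, if

$$u_\sigma(t_1)\le\alpha_\sigma\qquad\text{and}\qquad u_\sigma(t_2)\ge\alpha_\sigma+\ell_\sigma.$$

**Lemma 8** *The root $o$ is swept on $[0,L]$.*

*Proof* At $t=0$, (15) gives $u_o\le2\eta S/(1-\gamma)=cS=\alpha_o$.

Now let $t=L$. On the source we have $z^*=0$, and so $g=r\ge\max(|h|,w)$. Hence every vertex $\sigma$ of the source satisfies

$$g_\sigma^+\ge\gamma|u_\sigma|,\qquad g_\sigma^+\ge\frac\gamma2w_\sigma.$$

Moving repeatedly from $\sigma$ to the child marked $+$, we reach a tap $\sigma'$ in at most $m$ moves. Since $u_{\sigma+}=g_\sigma^+$, it follows that $g_{\sigma'}^+\ge\gamma^{m+1}w_\sigma/2$. At most $m+1$ vertices lead to the same tap. Summing over the taps of the source, we get

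$$u_o(L)\ge\frac{\gamma^{m+1}S}{2(m+1)}=2cS\ge\alpha_o+\ell_o.\qquad\square$$

**Lemma 9** *Let $\sigma$ be an active vertex, not a leaf, that is swept on $[t_1,t_2]$.*

1. *If $\sigma$ does not split, its active child is swept on $[t_1,t_2]$.*
2. *If $\sigma$ splits, there is $t'\in(t_1,t_2)$ such that $\sigma-$ is swept on $[t_1,t']$ and $\sigma+$ is swept on $[t',t_2]$. Moreover, the open interval $(t_1,t_2)$ contains an integer.*

*Proof* We drop the index $\sigma$ from $u,\alpha,\ell,E,p$. We first check that, along the whole path,

$$\omega_{\sigma,0}+\omega_{\sigma,1}\le E. \tag{16}$$

If $\sigma$ splits, the left-hand side is at most $Hw_\sigma\le HS_\sigma\le E$, by rule (c). Otherwise, both coordinates $i$ of $\sigma$ satisfy $|z_i|\ge R-B$, by (15). Then

$$\omega_i=\frac{x_iy_i}{r_i+|z_i|}\le\frac{H^2S^2}{2(R-B)}\le\frac E2.$$

This proves (16). In both cases, (14) and (15) also give $g_{\sigma,0}=u+\omega_{\sigma,0}$.

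Suppose that $\sigma\pm$ is the only active child. Then $g_{\sigma,1}=\pm u+\omega_{\sigma,1}$, and (16) gives $|u_{\sigma\pm}-\gamma u|\le\gamma E/2$. Thus $u_{\sigma\pm}(t_1)\le\alpha_{\sigma\pm}$. By (13),

$$u_{\sigma\pm}(t_2)\ge\gamma(\alpha+\ell-E/2)\ge\alpha_{\sigma\pm}+\ell_{\sigma\pm}.$$

This is the first statement.

Suppose now that $\sigma$ splits. Then $g_{\sigma,1}=|u-p|-p+\omega_{\sigma,1}$, and so

$$|u_{\sigma-}-\gamma\min(u,p)|\le\frac{\gamma E}2,\qquad|u_{\sigma+}-\gamma\max(u-p,0)|\le\frac{\gamma E}2. \tag{17}$$

By the definition of $p$ and by (13),

$$u(t_1)-p\le-E-\frac{\ell_{\sigma-}}\gamma,\qquad u(t_2)-p\ge E+\frac{\ell_{\sigma+}}\gamma. \tag{18}$$

Choose $t'\in(t_1,t_2)$ with $u(t')=p$. From (17) and (18) we obtain

$$u_{\sigma-}(t_1)\le\alpha_{\sigma-},\qquad u_{\sigma-}(t')\ge\gamma(p-E/2)=\alpha_{\sigma-}+\ell_{\sigma-},$$

$$u_{\sigma+}(t')\le\alpha_{\sigma+},\qquad u_{\sigma+}(t_2)\ge\gamma E/2+\ell_{\sigma+}=\alpha_{\sigma+}+\ell_{\sigma+}.$$

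Hence both children are swept as claimed.

Finally, $z_{\sigma,1}=u-p$. By (18), we have $r_{\sigma,1}\ge|z_{\sigma,1}|>E$ at both $t_1$ and $t_2$. At $t'$, we have $r_{\sigma,1}=\omega_{\sigma,1}\le E$. So $r_{\sigma,1}$ is not affine on $[t_1,t_2]$, and $(t_1,t_2)$ contains an integer. □

**Theorem 2** *Let $1/2<\gamma<1$ and $0<\beta<\log_2(2\gamma)$. There are constants $c_1>0$, $\eta\in(0,1)$ and $n_0$, depending only on $\gamma$ and $\beta$, such that the following holds. For each $n\ge n_0$ there is a $\gamma$-contractive matrix $C\in\mathbb R^{n\times n}$, with at most four nonzero entries per column, such that for every $w>0$ and $H\ge1$ there is a vector $b$ for which every $(w,H,\eta)$-path has at least*

$$\frac{c_1n^\beta}H$$

*segments.*

*Proof* Choose $m$ so large that $2^{1-1/m}\bar\gamma\ge2^\beta$. Consider Problem 1 with the right-hand side of Sect. 4.2, and let $\nu_j$ be the number of active vertices of depth $j$.

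The product $\nu_j\xi_j$ is multiplied by $\bar\gamma$ under rule (a), and by $2\bar\gamma$ under rules (b) and (c). Rule (a) is used fewer than $k/m$ times. Hence

$$\nu_k\xi_k\ge c\,(2^{1-1/m}\bar\gamma)^k\ge c\,2^{\beta k}.$$

The number $\xi_j$ starts below $1$ and can increase only under rule (b). Therefore $\xi_k\le4mH$, and $\nu_k\ge c\,2^{\beta k}/(4mH)$.

By Lemmas 8 and 9 and induction on the depth, the active vertices of any one depth are swept on intervals with disjoint interiors. If rule (c) is used, then $\nu_k/2$ vertices split at the last depth where it is used. Each of their intervals contains an integer in its interior, so $L\ge\nu_k/2$. If rule (c) is never used, then $\nu_k=1$, and $L\ge1$ because $\eta<1$. In both cases,

$$L\ge\frac{c\,2^{\beta k}}{8mH}.$$

Given $n\ge n_0:=2^{m+3}$, let $k$ be the largest multiple of $m$ with $2^{k+3}\le n$. Then $2^k>2^{-m-3}n$. Extend $C$ to order $n$ by zero rows and columns, and extend $b$ by zeros. Deleting the added coordinates turns a path for the extended problem into a path for Problem 1. The theorem follows with $c_1=c\,2^{-\beta(m+3)}/(8m)$. □

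### 4.4 The largest fixed barrier update

For Algorithm 2.3 itself, no assumption on a neighborhood is needed. Fix $C$ and a scaling. We call $\theta\in(0,1)$ *safe* if, for every $b$, the full-Newton step of the scaled problem from the $\mu_0$-center with target $(1-\theta)\mu_0$ is nonnegative. This is necessary for the algorithm to be well-defined on all these problems.

**Corollary 1** *For the matrices of Theorem 2 and every scaling, a safe update satisfies $\theta\le c_2n^{-\beta}$, where $c_2$ depends only on $\gamma$ and $\beta$.*

*Proof* Let $w$ be the scaling, and work in the scaled problem. Multiplying $b$, $x$ and $y$ by $t>0$ multiplies $\mu$ by $t^2$. So a safe update gives a nonnegative step from every center of every problem with this matrix.

That step is $-\theta\mu\,(x'(\mu),y'(\mu))$. Hence $\mu x'/x\le e/\theta$ and $\mu y'/y\le e/\theta$. These two vectors sum to $e$, so both are at least $-e/\theta$. Between $\mu$ and $\mu\exp(-\theta)$, each coordinate of the center therefore grows by a factor less than $3$.

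Join the centers with parameters $\exp(-j\theta)$, for $0\le j\le L:=\lceil2\theta^{-1}\log(1/\eta)\rceil$. In the original variables, this is a $(w,3,\eta)$-path for every $b$. Theorem 2 gives

$$\frac{c_1n^\beta}3\le L\le\frac{1+2\log(1/\eta)}\theta.\qquad\square$$

The next problem shows that the restriction $\beta\ge1/2$ in case 2 of Theorem 1 is needed.

**Problem 2** Let $n=2p$ with $p$ a power of two, and let $Q$ be a Hadamard matrix of order $p$. For $0<\gamma<1$, put

$$C=\gamma\begin{pmatrix}0&ee^T/p\\ Q/\sqrt p&0\end{pmatrix}.$$

Then $\|C\|_2=\gamma$, so the problem is monotone as well as $\gamma$-contractive.

**Lemma 10** *For Problem 2 and every scaling, a safe update satisfies $\theta\le2/(\gamma^2\sqrt p)$.*

*Proof* Let $\bar w$ be the mean of $w$ on the second block, and let $i$ be an index of that block with $w_i\le\bar w$. Choose $b$ so that, at the point with $xy=\mu_0w^2$, the second block of $z$ is zero and the first block is $R$ times the row of $Q$ that corresponds to $i$.

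Apply (4) with the target $(1-\theta)\mu_0w^2$. On the second block, $\Delta r=-\theta\sqrt{\mu_0}\,w/2$. So every entry of the first block of $\Delta z$ equals $-\theta\gamma\sqrt{\mu_0}\,\bar w/2$. As $R\to\infty$, the first block of $\Delta r$ tends to this number times the chosen row of $Q$. Hence

$$|\Delta z_i|\to\frac\theta2\,\gamma^2\sqrt{p\mu_0}\,\bar w.$$

Nonnegativity requires $|\Delta z_i|\le r_i+\Delta r_i\le\sqrt{\mu_0}\,\bar w$, and the bound follows. □

We can now state the exponents. For a class of matrices, let $\beta^*$ be the infimum of the numbers $\beta\ge0$ with the following property. There is $c_0>0$ such that every matrix in the class has a scaling for which Algorithm 2.3, with $\theta=c_0n^{-\beta}$ and started at the $\mu_0$-center, stays strictly feasible for all $b$ and $\epsilon$.

**Corollary 2** *For $1/2<\gamma<1$, the class of $\gamma$-contractive matrices with at most four nonzero entries per column has*

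$$\beta^*=\log_2(2\gamma).$$

*For $0<\gamma<1$, the class of all $\gamma$-contractive matrices has*

$$\max\Big\{\frac12,\ \log_2(2\gamma)\Big\}\le\beta^*\le\max\Big\{\frac12,\ 1+\frac{\log\gamma}{2\log K_G}\Big\}.$$

*Proof* The upper bounds follow from Theorem 1. The lower bounds follow from Corollary 1 and Lemma 10. □

**Table 1** Rounded values of the exponents in Corollary 2

| $\gamma$ | 0.55 | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 |
|---|---|---|---|---|---|---|
| Four entries per column, exact | 0.138 | 0.263 | 0.485 | 0.678 | 0.848 | 0.926 |
| All matrices, lower bound | 0.5 | 0.5 | 0.5 | 0.678 | 0.848 | 0.926 |
| All matrices, upper bound | 0.5 | 0.559 | 0.692 | 0.808 | 0.909 | 0.956 |

**Comments.** The norm (12) is within a factor $2$ of the $\ell_1$-norm. On Problem 1, the fixed point method therefore reduces the $\ell_1$-error by a factor $\epsilon$ in $\mathcal O(\log\frac1\epsilon)$ iterations, each of cost $\mathcal O(n)$. The methods covered by Theorem 2 need $\Omega(n^\beta)$ steps for a constant reduction of the products, with $\beta$ as close to $1$ as we wish when $\gamma$ is close to $1$. So the ranking observed in [1] on a monotone test problem is reversed here.

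Theorem 2 concerns feasible straight steps and scalings chosen before $b$. It does not cover infeasible iterates or curved steps. For one-sided wide neighborhoods, $H$ may have order $\sqrt n$, and the bound weakens by that factor.

## 5 Conclusion and future works

We have measured how the complexity of the full-Newton step algorithm changes when monotonicity is replaced by contractivity of the fixed point map. For $1/2<\gamma<1$ and iteration matrices with at most four nonzero entries per column, the exponent under the best matrix-dependent scaling is $\log_2(2\gamma)$. Within the model of Definition 1, neither a line search nor another search direction improves it. For these matrices, the square root bound of [1] extends to every $\gamma<1/\sqrt2$ and to no $\gamma>1/\sqrt2$.

Three questions remain open. The first is the exact exponent for dense matrices, where the square root bound ends at a contraction factor between $1/K_G$ and $1/\sqrt2$. The second is the size of the factors $n^{o(1)}$, which decide the borderline case $\gamma=1/\sqrt2$. The third is how much can be gained by an efficiently computable scaling that also uses the right-hand side.
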